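# Sample and Round Complexity Bounds for Budget-Constrained MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

For constrained Markov decision processes (CMDPs) with a generative model, Vaswani, Yang and Szepesvári showed that strict feasibility multiplies the sample complexity by $H^2/\zeta^2$. Here $H$ is the effective horizon and $\zeta$ is the Slater constant. Their algorithm draws all its samples in one round. We study how far this guarantee can be improved when the constraints are $K$ budgets and every state has an action that spends nothing. We first remove $\zeta$, with a one-round algorithm that uses $\tilde O(SAH^3\min\{K,S\}/\varepsilon^2)$ samples. Our main result is a lower bound: $R$ rounds of adaptive sampling save at most a factor $\mathrm{poly}(R,\log SA)$ until $R$ is nearly $H^2/\varepsilon$. Finally, we show that with $\tilde O(H^2/\varepsilon)$ rounds, $\tilde O(SAH^6/\varepsilon^3)$ samples suffice for every $K$. These results determine the minimax sample complexity for polylogarithmically many rounds. They also show that $\tilde\Theta(H^2/\varepsilon)$ rounds are necessary and sufficient for a sample complexity that is free of $\zeta$ and nearly linear in $SA$.

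## 1 Introduction

In many applications of reinforcement learning (RL), the constraints are budgets on resources such as energy, inventory or link capacity. There may be many resources, and some budgets may be very small. However, the agent can always stop spending, for example by idling or by dropping a request. Such a *null action* is standard in bandits and RL with knapsacks [6, 7]. We consider CMDPs [2] of this kind with $S$ states, $A$ actions and effective horizon $H=1/(1-\gamma)$. The transitions are unknown and can be sampled from a generative model.

Without constraints, an $\varepsilon$-optimal policy costs $\tilde\Theta(SAH^3/\varepsilon^2)$ samples [1, 5, 14]. Vaswani et al. [20] proved that one constraint leaves this rate unchanged if it may be violated by $\varepsilon$ (*relaxed feasibility*). If it must hold exactly (*strict feasibility*), the rate becomes $\tilde\Theta(SAH^5/(\varepsilon^2\zeta^2))$. The factor $\zeta^{-2}$ persists in later bounds for online [15], average-reward [22] and factored [16] CMDPs. For budget constraints, $\zeta$ is the smallest budget, so a single scarce resource can make these bounds arbitrarily large. The hard instance of [20] does not have a null action in every state, which leaves room for improvement.

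The algorithms in [1, 14, 20] are optimal although they choose all their queries in advance. Lower bounds on the number of rounds are known when data come from trajectories [12], but they rely on the difficulty of reaching states, which a generative model removes. Trade-offs between samples and rounds have also been studied in multi-distribution learning [11]. A factor $\min\{K,S\}$ appears in upper bounds for CMDPs [17], and an extra factor $S$ is necessary when one dataset must serve all rewards [13, 21]. We know of no earlier result showing that a tabular problem with one known reward and a generative model needs polynomially many rounds. We make the following contributions.

**Upper-bound with one round.** In Section 4, we obtain strict feasibility from $\tilde O(SAH^3\min\{K,S\}/\varepsilon^2)$ non-adaptive samples, with no dependence on $\zeta$. For one budget, this improves the bound of [20] by the factor $H^2/\zeta^2$.

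**Upper-bound with many rounds.** In Section 5, we remove the dependence on $K$ as well, using $\tilde O(H^2/\varepsilon)$ rounds and $\tilde O(SAH^6/\varepsilon^3)$ samples.

**Lower-bound under limited adaptivity.** In Section 7, we prove our main result. If $R\lesssim H^2/(\varepsilon\log S)$, every $R$-round algorithm needs
$$\frac{SAH^3\min\{K,S\}}{\varepsilon^2\,(R\log SA)^{O(1)}}$$
samples. Hence the first algorithm uses a near-optimal number of samples, and the second uses a near-optimal number of rounds.

**Overview of techniques.** The first algorithm keeps the best-response primal update of [20]. Its dual update uses exponential potentials, as in stochastic packing [10], with cost estimates biased in the manner of Exp3.P [4]. We analyze the best responses with the absorbing-state argument of [1] and a one-sided form of the total variance bound [5], similar to that in [21]. The second algorithm adapts Clarkson's reweighting [9], following its use by Assadi [3] for streaming matching. The lower bound embeds pointer chasing [18] in a CMDP, so that reading one pointer requires a tolerant uniformity test. We hide the pointers by moment matching [8, 19, 23]. The routing trees and self-loops follow [20], and shared outcome states are used in [13, 21]. The new ingredient is a construction in which randomizing over many untested actions does not help.

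## 2 Problem Formulation

The transition kernel $P$ is unknown. The learner knows the discount factor $\gamma\in[1/2,1)$, the initial distribution $\rho$, a reward $r$ and costs $c_1,\dots,c_K$ with values in $[0,1]$, and budgets $b_k\ge0$. Policies may be randomized and history-dependent. We write $V_f^\pi$ for the discounted value of a function $f$ under $\pi$, and define
$$\mathrm{OPT}=\max_\pi\{V_r^\pi(\rho):\ V_{c_k}^\pi(\rho)\le b_k\text{ for all }k\}.$$
Replacing $c_k$ by $1-c_k$ gives the convention of [20].

**Null action.** We assume that some action $a_\bot$ satisfies $c_k(s,a_\bot)=0$ for all $s$ and $k$. The Slater constant is then $\zeta=\min_k b_k$.

We allow policies to *stop*, after which they collect no reward or cost. Playing $a_\bot$ forever incurs the same costs and earns at least as much, so this does not change the problem. For $f\le1$, let $V_f^*\in[0,H]^S$ solve
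$$V(s)=\max\{0,\ \max_a\,[f(s,a)+\gamma PV(s,a)]\}.$$
For a vector $\mu\ge0$ on state-action pairs, let $\mu(s)=\sum_a\mu(s,a)$ and
$$(I_P\mu)(s)=\rho(s)+\gamma\sum_{s',a'}\mu(s',a')P(s\mid s',a').$$
The occupancy measures of policies that may stop are exactly the $\mu\ge0$ with $\mu(s)\le(I_P\mu)(s)$ for all $s$. Linear programming duality gives
$$\mathrm{OPT}=\min_{\lambda\ge0}\ \{\lambda\cdot b+V^*_{r-\lambda\cdot c}(\rho)\}.\tag{1}$$

**Rounds.** In each round, an algorithm submits a list of state-action pairs, with repetitions allowed, and receives an independent next state for each entry. The list may depend on earlier rounds. The sample complexity is the worst-case total length of the lists. An algorithm is *$(\varepsilon,\delta)$-sound* if, on every instance, with probability at least $1-\delta$ its output meets all budgets exactly and has reward value at least $\mathrm{OPT}-\varepsilon$.

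Throughout, $\varepsilon\in(0,H]$, and $\tilde O$ hides only powers of $\Lambda=\log(4SAH^2/(\varepsilon\delta))$.

## 3 Methodology

We state the first algorithm for $K\le S$, and reduce the general case to this one in Appendix A. We first delete every action that has a positive cost under a zero budget. We can then rescale the costs so that $b_k=1$ for all $k$. The rescaled costs may be arbitrarily large.

**Algorithm 1 (one round).** Set $\xi=\varepsilon/(60H)$, $\eta=\xi/(4K)$, $\ell=\log(4(K+1)/\delta)$, $T=\lceil3\ell/(\eta\xi)\rceil$ and $G_{1,k}=0$.

1. Draw two batches of $N$ samples per pair. Form the empirical kernel $\hat P$ from the first.
2. For $t=1,\dots,T$:
   - Let $\Psi_t=1+\sum_ke^{\eta G_{t,k}}$ and $w_{t,k}=e^{\eta G_{t,k}}/\Psi_t$. Round $w_{t,k}$ up to a multiple $\bar w_{t,k}$ of $\xi/K$.
   - Let $\pi_t$ be a deterministic stationary policy, with stopping, that is optimal in $\hat P$ at every state for $f_t=r-2H\sum_k\bar w_{t,k}c_k$.
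   - Simulate $\pi_t$ once from $\rho$ on unused samples of the second batch, ending the run with probability $1-\gamma$ after each step. Let $C_{t,k}$ be the total of $c_k$ along the run.
   - Set $a_{t,k}=\xi/(K\bar w_{t,k})$ and $G_{t+1,k}=G_{t,k}+(1+a_{t,k})C_{t,k}-1$.
3. Output the policy that follows a uniformly drawn $\pi_t$ with probability $1/(1+16\xi)$, and otherwise stops at once.

The second algorithm puts a cap $u(s,a)$ on the occupancy of each pair and samples in proportion to the caps. We add the redundant budget $c_0\equiv1$, $b_0=H$, and let $\mathcal C=\{\mu\ge0:\langle c_k,\mu\rangle\le b_k,\ 0\le k\le K\}$. Define the penalized value
$$\begin{aligned}\Phi_P(\mu)&=\langle r,\mu\rangle-H\sum_s\big(\mu(s)-(I_P\mu)(s)\big)_+\\&=\min_{V\in[0,H]^S}\{\langle\rho,V\rangle+\langle\mu,r+\gamma PV-V\rangle\}.\end{aligned}\tag{2}$$
By linear programming duality, for any kernel $\hat P$,
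$$\max_{\mu\in\mathcal C,\ \mu\le u}\Phi_{\hat P}(\mu)=\min_{V\in[0,H]^S,\ \lambda\ge0}\big\{\langle\rho,V\rangle+\lambda\cdot b+\langle u,(r-\lambda\cdot c+\gamma\hat PV-V)_+\rangle\big\}.\tag{3}$$

**Algorithm 2 (many rounds).** Take a large absolute constant $C$, and then a sufficiently large $C'$. Set $T=\lceil CH^2\Lambda/\varepsilon\rceil$, $m=C'SAH^3\Lambda^2/\varepsilon^2$ and $u_1\equiv1/(SA)$.

1. In round $t=1,\dots,T$:
   - Extend a running dataset to $\lceil mu_t(s,a)\rceil$ samples per pair, and form $\hat P_t$. Form $\tilde P_t$ from a separate fresh batch of $\lceil C'H^4\Lambda/\varepsilon^2\rceil$ samples per pair.
   - Solve (3) for $(\hat P_t,u_t)$, obtaining the value $\mathrm{val}_t$ and optimizers $\mu_t,V_t,\lambda_t$.
   - Set $\tilde e_t=r-\lambda_t\cdot c+\gamma\tilde P_tV_t-V_t-\varepsilon/(8H)$ and, coordinatewise, $u_{t+1}=u_t\,(1+(\tilde e_t)_+/H)$.
2. Let $\hat\mu$ be the $\mu_t$ with the largest $\mathrm{val}_t$. In one more round, draw $\lceil m\hat\mu(s,a)\rceil$ fresh samples per pair. Use them to compute the upper confidence bound $U$ on $I_P\hat\mu$ defined in (8).
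3. Output the policy that plays $a$ in $s$ with probability $\hat\mu(s,a)/\max\{\hat\mu(s),U(s)\}$, and stops with the remaining probability.

Algorithm 1 aborts if it exhausts its second batch, and Algorithm 2 aborts if $\|u_t\|_1>2t-1$. In either case the output is the policy that stops at once.

## 4 Upper-bound with One Round

**Theorem 1.** *For every $K$ and all budgets, there is a one-round $(\varepsilon,\delta)$-sound algorithm with sample complexity $\tilde O(SAH^3\min\{K,S\}/\varepsilon^2)$.*

*Proof sketch.* Since stopping has value zero, a near-best response has cost-to-go at most $1/\bar w_{t,k}$ for resource $k$, from every state. This bounds the tails of $C_{t,k}$ independently of $\zeta$. The bias $a_{t,k}$ then makes the cost estimates conservative. Its price in the Lagrangian is proportional to $\xi/K$ for each resource, so the total price is $O(\varepsilon)$. The full proof is in Appendix A. ∎

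## 5 Upper-bound with Many Rounds

**Theorem 2.** *For every $K$ and all budgets, Algorithm 2 is $(\varepsilon,\delta)$-sound. It uses $O(H^2\Lambda/\varepsilon)$ rounds and $\tilde O(SAH^6/\varepsilon^3)$ samples.*

*Proof sketch.* By (3), the sum of the caps grows by at most 2 per round. While $\mathrm{val}_t<\mathrm{OPT}-\varepsilon/2$, the potential $\langle\mu^*,\log u_t\rangle$ grows by $\Omega(\varepsilon/H)$, where $\mu^*$ is an optimal occupancy measure. The potential has range $\tilde O(H)$, which bounds the number of rounds. The last step produces a policy whose true occupancy measure is at most $\hat\mu$ in every coordinate. The full proof is in Appendix B. ∎

## 6 Bounding the concentration terms

The upper bounds use two lemmas, proved in Appendix C. We write $\hat V_f^*$ and $\hat\pi_f$ for the optimal value and an optimal deterministic stationary policy in $\hat P$, with stopping.

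**Lemma 3.** *Fix $\alpha\in(0,H]$ and a set $\mathcal F$ of functions $f\le1$. Let $d=\min\{S,1+\log|\mathcal F|\}$. With $N=O\big(dH^3\alpha^{-2}\log(4SAH^2/(\alpha\delta))\big)$ samples per pair, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\|\hat V_f^*-V_f^*\|_\infty\le\alpha,\qquad V_f^{\hat\pi_f}\ge V_f^*-2\alpha.$$
*If $d=S$, the same event gives these bounds for all $f\le1$ and all one-action kernels $P_\pi,\hat P_\pi$ induced by stationary randomized policies $\pi$.*

**Lemma 4.** *Fix an integer $\bar N$ and an i.i.d. sequence of samples at every pair. Let $x=SA\log(4\bar N)+\log(1/\delta)$. With probability at least $1-\delta$, the following holds for all counts $1\le N(s,a)\le\bar N$. If $\hat P$ is formed from the first $N(s,a)$ samples of each pair, then*
$$\langle\mu,|(\hat P-P)V|\rangle\le H\sqrt{x\|\mu\|_1/m}$$
*for all $V\in[0,H]^S$, $m>0$ and $\mu\ge0$ with $m\mu(s,a)\le N(s,a)$ at every pair.*

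## 7 Lower-bound under limited adaptivity

The hard instance has about $R$ layers, each with a small number of hubs. A hub offers many actions, which we call arms. An arm leads, through one of $n$ outcomes, to a set of hubs in the next layer. This set is specified by the label of the arm. Every outcome has a budget.

A *good* arm spreads its probability almost evenly over the outcomes. A *bad* arm overloads a few of them, which forces the agent to stop some of the time. Telling the two apart takes about $nH^3/\varepsilon^2$ samples, up to factors polynomial in $R\log SA$.

The agent must finish in a known set of hubs. Only arms with one particular label lead there with appreciable probability, and these arms are good only at a hidden set of hubs. Testing them reveals that set, and hence the label needed one layer earlier. Thus the learner either moves back one layer per round or tests a very large number of arms. Additional budgets link the end of one track of layers to the start of the next. This lets the chain be about $H/\varepsilon$ times longer than the horizon.

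**Theorem 5.** *There are absolute constants $c_0,C_0>0$ with the following property. Let $\kappa=R\log_2(SA)$, and suppose that*
$$A\ge3,\quad H\ge4\log_2S,\quad\varepsilon\le c_0H,\quad1\le R\le\frac{c_0H^2}{\varepsilon\log_2S},\quad\min\{K,S\}\ge\kappa^{C_0}.$$
*Then every $R$-round $(\varepsilon,1/2)$-sound algorithm has sample complexity at least*
$$\frac{SAH^3\min\{K,S\}}{\varepsilon^2\,\kappa^{C_0}}.$$
*This holds even if soundness is required only on instances with $\zeta\ge1/\min\{K,S\}$.*

The proof is in Appendix D. The lower bound in [20] has a similar condition on $H$, which also comes from its routing tree. Combining Theorem 5 with Theorems 1 and 2 gives the following.

**Corollary 6.** *In the parameter range of Theorem 5, with constant $\delta\le1/2$:*

1. *For polylogarithmically many rounds, the minimax sample complexity is $\tilde\Theta(SAH^3\min\{K,S\}/\varepsilon^2)$.*
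2. *A sample complexity of $SA\cdot\mathrm{poly}(H,1/\varepsilon,\log SAK)$ is attainable with $\tilde O(H^2/\varepsilon)$ rounds, but not with $c_0H^2/(\varepsilon\log_2S)$ rounds.*

For the second statement, take $K=S$ to be a large power of $H^2/\varepsilon$. In particular, with few rounds, a single strictly feasible policy for a single known reward can require a number of samples quadratic in $S$.

## 8 Discussion

For budget constraints with a null action, the Slater constant can be removed from the bound of Vaswani et al. [20]. With their non-adaptive sampling, or with few rounds, a factor $\min\{K,S\}$ necessarily takes its place. Removing that factor takes $\tilde\Theta(H^2/\varepsilon)$ rounds.

Two questions remain. The exponent $C_0$ is large and we have not optimized it, so for polynomial $R$ our bounds differ by a power of $R$. We also do not claim that the factor $H^6/\varepsilon^3$ in Theorem 2 is optimal for its number of rounds.

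# Supplementary material

Appendices A and B prove the upper bounds, Appendix C the concentration lemmas, and Appendix D the lower bound. Auxiliary notation is local to each appendix.

## A Proof of Theorem 1

First let $K\le S$. The functions $f_t$ lie in a fixed set of size at most $(K/\xi+1)^K$. Choose $N=\tilde O(KH^3/\varepsilon^2)$ so that $N\ge2HT$ and Lemma 3 holds for this set with $\alpha=\xi H$ and failure probability $\delta/4$. Condition on a first batch for which it holds.

By a Chernoff bound, the $T$ runs use more than $N$ steps in total with probability at most $e^{-T/4}\le\delta/4$. We may therefore analyze the algorithm with an unlimited second batch.

**Best responses.** Let $v_{t,k}=V_{c_k}^{\pi_t}(\rho)$. Lemma 3 and (1) give
$$V_r^{\pi_t}(\rho)-2H\sum_k\bar w_{t,k}v_{t,k}\ge\mathrm{OPT}-2H\sum_k\bar w_{t,k}-2\xi H.$$
Since $0\le\bar w_{t,k}-w_{t,k}\le\xi/K$, it follows that
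$$\sum_kw_{t,k}(v_{t,k}-1)\le\frac{V_r^{\pi_t}(\rho)-\mathrm{OPT}}{2H}+2\xi.\tag{4}$$
At every state, $V_{f_t}^{\pi_t}\ge V^*_{f_t}-2\xi H\ge-H$ and $V_r^{\pi_t}\le H$. Hence $\|V_{c_k}^{\pi_t}\|_\infty\le1/\bar w_{t,k}$.

**Moments of a run.** Fix $t,k$ and drop these indices. Let $\beta=1/\bar w$, so that $a=4\eta\beta\le1$. Let $\mathbb E_t$ denote expectation given the earlier runs.

If $g_i$ is the cost at step $i$, then $C^j\le j!\sum_{i_1\le\dots\le i_j}g_{i_1}\cdots g_{i_j}$. Summing out the last index repeatedly with the Markov property gives $\mathbb E_tC^j\le j!\,\beta^{j-1}v$. For $\theta=\eta(1+a)$ we have $\theta\beta\le a/2$. Therefore
$$\begin{aligned}\mathbb E_te^{\theta C}&\le1+\frac{\theta v}{1-\theta\beta}\le1+\eta v(1+3a),\\ \mathbb E_te^{-\theta C}&\le1-\theta v+\theta^2\beta v\le1-\eta v.\end{aligned}\tag{5}$$

**The potential.** Use the first bound in (5), $e^{-\eta}\le1-\eta+\eta^2$, and $w_{t,k}a_{t,k}\le\xi/K$. These give $\mathbb E_t\Psi_{t+1}\le e^{\eta D_t}\Psi_t$, where
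$$D_t=\sum_kw_{t,k}(v_{t,k}-1)+\eta+\frac{3\xi}K\sum_kv_{t,k}.$$
By the second bound, $\exp\big(\eta\sum_{i\le t}[v_{i,k}-(1+a_{i,k})C_{i,k}]\big)$ is a supermartingale for each $k$. Apply Markov's inequality to these $K$ processes and to $\Psi_t\exp(-\eta\sum_{i<t}D_i)$. With probability at least $1-\delta/4$,
$$\log\Psi_{T+1}\le2\ell+\eta\sum_tD_t,\qquad\eta G_{T+1,k}\ge\eta\sum_t(v_{t,k}-1)-\ell\quad\text{for all }k.$$

Let $\bar\pi$ be the uniform mixture of the $\pi_t$, and let $z=\max_k(V_{c_k}^{\bar\pi}(\rho)-1)_+$. Then $\log\Psi_{T+1}\ge\eta Tz-\ell$. Using (4), $\eta\le\xi$ and $3\ell/(\eta T)\le\xi$, we obtain
$$(1-3\xi)z\le\frac{V_r^{\bar\pi}(\rho)-\mathrm{OPT}}{2H}+7\xi.\tag{6}$$
Since $z\ge0$, this implies $V_r^{\bar\pi}(\rho)\ge\mathrm{OPT}-14\xi H$.

Following $\bar\pi$ with probability $1/(1+z)$ and otherwise stopping is feasible. Hence $V_r^{\bar\pi}(\rho)\le\mathrm{OPT}+Hz$, and (6) gives $z\le7\xi/(1/2-3\xi)\le16\xi$. The output is therefore feasible, and its value is at least $\mathrm{OPT}-30\xi H=\mathrm{OPT}-\varepsilon/2$.

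**The case $K>S$.** Use an additional batch to obtain $\hat P$ satisfying Lemma 3 for all $f\le1$, with $\alpha=\varepsilon/4$ and failure probability $\delta/4$. Let $\hat\mu$ be an optimal occupancy measure of the CMDP with kernel $\hat P$. By (1), $\langle r,\hat\mu\rangle\ge\mathrm{OPT}-\varepsilon/4$. Put $\pi(a\mid s)=\hat\mu(s,a)/\hat\mu(s)$, with an arbitrary choice where $\hat\mu(s)=0$.

Consider the one-action problem in which the agent either follows $\pi$ or stops, subject to the $S$ budgets $\mu(s)\le\hat\mu(s)$. Under $\hat P_\pi$ its optimum is at least $\langle r,\hat\mu\rangle$. By (1) and the last part of Lemma 3, its optimum under $P_\pi$ is at least $\mathrm{OPT}-\varepsilon/2$. Each of its feasible policies has state-action occupancy at most $\hat\mu$, and so meets the original budgets.

We run Algorithm 1 on this problem and lose a further $\varepsilon/2$. To sample from $P_\pi$ at $s$, we draw $a\sim\pi(\cdot\mid s)$ and read an unused sample of $(s,a)$. All batches can therefore be drawn in one round. The total failure probability is at most $\delta$. ∎

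## B Proof of Theorem 2

Apply Lemma 4 to the running dataset, with $\bar N=\lceil2mT\rceil$ and failure probability $\delta/3$. Our choice of $m$ ensures $m\ge x\max\{2T,16H^3/\varepsilon^2\}$.

Let $e_t=r-\lambda_t\cdot c+\gamma PV_t-V_t$, and note that $e_t\le1+\gamma H=H$. The kernel $\tilde P_t$ is independent of $V_t$. By Hoeffding's inequality, with probability at least $1-\delta/3$,
$$e_t-\varepsilon/(4H)\le\tilde e_t\le e_t\quad\text{for all }t.\tag{7}$$
We work on these two events.

**The caps grow slowly.** We show by induction that $\|u_t\|_1\le2t-1$. The three terms on the right of (3) are nonnegative and sum to $\mathrm{val}_t\le H$. Lemma 4 with $\mu=u_t$ then gives
$$\langle u_t,(e_t)_+\rangle\le H+H\sqrt{x\|u_t\|_1/m}\le2H.$$
By (7), $\|u_{t+1}\|_1\le\|u_t\|_1+2$.

**Some round has a large value.** Let $\mu^*$ be the occupancy measure of an optimal policy that never stops. The flow equations and the budgets give
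$$\langle\mu^*,e_t\rangle\ge\mathrm{OPT}-\lambda_t\cdot b-\langle\rho,V_t\rangle\ge\mathrm{OPT}-\mathrm{val}_t.$$
Using (7), $\|\mu^*\|_1=H$, and $y\le\log_2(1+y)$ on $[0,1]$,
$$\begin{aligned}\sum_{t=1}^T\Big(\mathrm{OPT}-\mathrm{val}_t-\frac\varepsilon4\Big)&\le\sum_{t=1}^T\langle\mu^*,(\tilde e_t)_+\rangle\\&\le H\Big\langle\mu^*,\log_2\frac{u_{T+1}}{u_1}\Big\rangle\le H^2\log_2(3SAT).\end{aligned}$$
The right side is at most $T\varepsilon/4$, so $\max_t\mathrm{val}_t\ge\mathrm{OPT}-\varepsilon/2$. Since $\|\hat\mu\|_1\le H$, Lemma 4 and (2) give $\Phi_P(\hat\mu)\ge\mathrm{OPT}-3\varepsilon/4$.

**The last round.** Let $J(s)=\sum_{s',a'}\hat\mu(s',a')P(s\mid s',a')$, and let $\hat J(s)$ be its plug-in estimate from the last round. This estimate is a sum of independent variables in $[0,1/m]$.

Put $\xi=\varepsilon/(32H^2)$ and $\ell=\log(6S/\delta)$. By Bernstein's inequality, with probability at least $1-\delta/3$ we have $|\hat J-J|\le\xi J+\ell/(\xi m)$ at every state. Define
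$$U=\rho+\gamma\,\frac{\hat J+\ell/(\xi m)}{1-\xi}.\tag{8}$$
Then $U\ge I_P\hat\mu$, and $\|U-I_P\hat\mu\|_1\le4\xi H+4S\ell/(\xi m)\le\varepsilon/(4H)$.

Let $\bar U(s)=\max\{\hat\mu(s),U(s)\}$. Let $\pi$ be the output policy and $P_\pi$ its substochastic transition matrix. Its vector of discounted arrivals $d$ solves $d=\rho+\gamma P_\pi^\top d$, while $I_P\hat\mu=\rho+\gamma P_\pi^\top\bar U$. Therefore
$$\bar U-d=(\mathrm{Id}-\gamma P_\pi^\top)^{-1}(\bar U-I_P\hat\mu)\ge0.$$
Thus the occupancy measure of $\pi$ is at most $\hat\mu\in\mathcal C$, and $\pi$ is feasible. The same identity gives
$$V_r^\pi(\rho)=\langle r,\hat\mu\rangle-\langle V_r^\pi,\bar U-I_P\hat\mu\rangle\ge\Phi_P(\hat\mu)-H\|U-I_P\hat\mu\|_1\ge\mathrm{OPT}-\varepsilon.$$
The number of samples is $O(mT+mH+TSAH^4\Lambda/\varepsilon^2)=\tilde O(SAH^6/\varepsilon^3)$. ∎

## C Concentration proofs

**Lemma 7.** *Let $P^1,P^2$ be kernels and $f\le1$. Let $V$ and $\pi$ be the optimal value and an optimal deterministic stationary policy in $P^1$, with stopping. Suppose that $\theta\le1/H$ and, at every pair,*
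$$(P^1-P^2)V\le\sqrt{\theta\,\mathrm{Var}_{P^2}(V)}+\theta H.\tag{9}$$
*Then the value of $\pi$ in $P^2$ is at least $V-10\sqrt{\theta H^3}$.*

*Proof.* Let $B$ be the transition matrix of $\pi$ in $P^2$, with zero rows where $\pi$ stops. With coordinatewise operations, put
$$\Gamma=(\mathrm{Id}-\gamma B)^{-1},\quad\sigma^2=BV^2-(BV)^2,\quad g=\sqrt\theta\,\sigma+\theta H,\quad E=\|\Gamma g\|_\infty.$$
By (9), $V-\gamma BV\le f_\pi+g$. Hence the value of $\pi$ in $P^2$ is at least $V-E$.

Both $V$ and $\gamma BV$ lie in $[0,H]$, so $V^2-(\gamma BV)^2\le2H(1+g)$. It follows that $\gamma\sigma^2\le\gamma BV^2-V^2+2H(1+g)$. Applying $\Gamma$ and using $\gamma\ge1/2$ gives $\Gamma\sigma^2\le4H(H+E)$. By Cauchy–Schwarz,
$$E\le2H\sqrt{\theta(H+E)}+\theta H^2\le2\sqrt{\theta H^3}+E/2+3\theta H^2.$$
Since $\theta H\le1$, we obtain $E\le10\sqrt{\theta H^3}$. ∎

**Proof of Lemma 3.** Fix a pair, a vector $V\in[0,H]^S$ independent of its samples, $N\ge2$ and $y\ge1$. We apply Bernstein's inequality and its empirical version [24, Theorem 4]. With probability at least $1-3e^{-y}$, they give (9) with $\theta=5y/N$ for both orderings of $P$ and $\hat P$. If $\theta\le1$, then (9) also holds, with $2\theta$, for all vectors within $H/N$ of $V$ in the sup norm.

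If $d=S$, take a union bound over a grid of $[0,H]^S$ with spacing $H/N$. This gives (9) for all $V$, with $\theta=O(S\log(SAN/\delta)/N)$. The standard deviation is a concave function of the distribution, so (9) is preserved when rows are mixed according to any $\pi$.

Otherwise, we need (9) only for $V_f^*$ and $\hat V_f^*$ with $f\in\mathcal F$. The first vector is deterministic. For the second, fix $s$ and $z\in[0,H]$. Let $\hat V^{(z)}$ equal $z$ at $s$ and solve the empirical Bellman equations at all other states. This vector is independent of the samples at $s$ and is 1-Lipschitz in $z$. It equals $\hat V_f^*$ when $z=\hat V_f^*(s)$. A union bound over pairs, over $f$, and over a grid of values of $z$ gives (9) with $\theta=O(\log(|\mathcal F|SAN/\delta)/N)$.

In both cases our choice of $N$ gives $10\sqrt{\theta H^3}\le\alpha$. Applying Lemma 7 in both directions yields $\hat V_f^*\ge V_f^*-\alpha$ and $V_f^*\ge V_f^{\hat\pi_f}\ge\hat V_f^*-\alpha$. ∎

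**Proof of Lemma 4.** Fix the counts and $V\in\{0,H\}^S$. The variables $Y_{sa}=\sqrt{N(s,a)}\,(\hat P-P)V(s,a)/H$ are independent and sub-Gaussian with variance proxy $1/4$. Hence $\mathbb E\exp(Y_{sa}^2)\le\sqrt2$.

Markov's inequality and a union bound over the $2^S\bar N^{SA}$ choices give $\sum Y_{sa}^2\le x$ for all of them, with probability at least $1-\delta$. By convexity this extends to all $V\in[0,H]^S$. The claim follows from Cauchy–Schwarz and $\sum\mu(s,a)^2/N(s,a)\le\|\mu\|_1/m$. ∎

## D Lower Bound

### D.1 Good and bad arms

**Lemma 8.** *For integers $M\ge100$ and $J\ge1$, there are distributions $\nu_{\rm g},\nu_{\rm b}$ on $[0,M^2J^2]$ with equal moments up to order $J$ such that:*

- *$\nu_{\rm g}$ is supported on $[1,\infty)$;*
- *their common mean lies in $[1,1+4/M]$;*
- *$\nu_{\rm b}(\{0\})\ge1-2/M$.*

*Proof.* Let $z_j=M^2j^2$, and define
$$\Pi(z)=\prod_{j=1}^J(1-z/z_j),\qquad\psi(z)=z(z-1)(z-M)\Pi(z).$$
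Give each root $z$ of $\psi$ the signed mass $\Delta(z)=|\psi'(1)|/\psi'(z)$. By Lagrange interpolation, $\Delta$ annihilates all polynomials of degree at most $J+1$. We have $\Delta(1)=-1$ and
$$\Delta(0)=(1-1/M)\Pi(1)\ge(1-1/M)(1-2/M^2).$$
Moreover,
$$\prod_{i\le J,\ i\ne j}|1-j^2/i^2|=\frac{(J-j)!\,(J+j)!}{2(J!)^2}\ge\frac12.$$
Thus $|\Delta(z_j)|\le2M/((z_j-1)(z_j-M))\le2.05M/z_j^2$. Summing gives $\sum_jz_j|\Delta(z_j)|\le4/M$.

The positive and negative parts of $\Delta$ have the same mass, which lies in $[1,1+4/M^3]$. Normalize them, and call the negative part $\nu_{\rm g}$ and the positive part $\nu_{\rm b}$. The bounds above give all three properties. ∎

For $\omega\in(0,1/2]$ and $X\in[0,\infty)^n$ with average $\bar X$, define a distribution on $[n]$ by
$$\theta_X(i)=\frac{1-\omega+\omega X_i}{n(1-\omega+\omega\bar X)}.$$

**Lemma 9.** *Let $\tau=(\omega M^2J^2)^{-2}$ and $N_0=\lfloor\tau n/4\rfloor$. Draw $X\sim\nu^{\otimes n}$, and then $N_0$ independent samples from $\theta_X$. The laws of the samples for $\nu=\nu_{\rm g}$ and $\nu=\nu_{\rm b}$ have total variation distance at most $n2^{(1-J)/2}+2e^{-\tau n/16}$.*

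*Proof.* Given $X$, draw independent Poisson counts with means $\tau(1-\omega+\omega X_i)$. Let $g_z$ be the density of $\mathrm{Poi}(\tau(1-\omega+\omega z))$ with respect to $\mathrm{Poi}(\tau)$. Under the latter law, $\mathbb E[g_zg_{z'}]=\exp(\tau\omega^2(z-1)(z'-1))$.

Let $t$ be the total variation distance between the two laws of one count. By Cauchy–Schwarz,
$$4t^2\le\sum_{j\ge0}\frac{(\tau\omega^2)^j}{j!}\Big(\int(z-1)^j\,d(\nu_{\rm g}-\nu_{\rm b})\Big)^2\le4\sum_{j>J}\frac1{j!}\le4\cdot2^{1-J}.$$
The laws of the count vectors are therefore within $n2^{(1-J)/2}$.

Listing the counted items in random order produces a Poisson number of independent samples from $\theta_X$. This number has mean at least $\tau n/2$, so it is less than $N_0$ with probability at most $e^{-\tau n/16}$. ∎

### D.2 Proof of Theorem 5

**Parameters.** Take $c_0=10^{-5}$. We use $G$ tracks with $D$ layers each, where
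$$G=\min\Big\{R+1,\Big\lfloor\frac H{2400\varepsilon}\Big\rfloor\Big\},\qquad D=\Big\lceil\frac{R+1}G\Big\rceil.$$
Set $L=GD$, $\omega=1200G\varepsilon/H\le1/2$ and $p=D/H$. Then $R+1\le L\le3R$. Either $D=1$ or $D\le19200R\varepsilon/H$. In both cases $D\le H/(4\log_2S)$.

Let $h=\lceil\log_2(SA)\rceil$, and choose a prime $q\in[100Lh,200Lh]$. Set
$$M=400Lq^2,\qquad J=10h,\qquad n=\Big\lfloor\frac{\min\{K,S\}}{4Lq^2}\Big\rfloor.$$
The quantities $L,q,M,J$ are bounded by polynomials in $\kappa$. For large $C_0$ we thus have
$$n\ge10h\,(M^3J^2)^2.\tag{10}$$
Let $2^d$ be the largest power of two that is at most $S/(8Lq^2)$, and let $W=2^d(A-1)$. Fix a set $\mathcal U$ of $W$ distinct polynomials over $\mathbb F_q$ of degree less than $h$. Any two of them agree at fewer than $h$ points.

**Hard instance.** Number the layers $1,\dots,L$, so that each track consists of $D$ consecutive layers. There are two absorbing states, a goal and a sink. The reward is 1 at the goal and 0 elsewhere. Outside the goal, the null action leads to the sink. The other actions are as follows, duplicated where necessary.

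- *Entry.* The initial state is uniform over $G$ roots, one per track. From each root, a deterministic binary tree leads in exactly $d_0=\lceil\log_2q^2\rceil$ steps to any chosen hub in the first layer of that track.
- *Hubs.* Layer $\ell$ has a hub $(\ell,v)$ for each $v\in\mathbb F_q^2$. The hub is the root of a deterministic binary tree of depth $d$. The $W$ non-null actions at its leaves are the arms $e=(\ell,v,u)$, with labels $u\in\mathcal U$.
- *Arms.* Arm $e$ stays at its leaf with probability $1-p$. Otherwise it *exits* to the outcome state $(\ell,(\alpha,u(\alpha)),i)$. Here $\alpha\in\mathbb F_q$ is uniform and, independently, $i\sim\theta_e=\theta_{X_e}$.
- *Outcomes.* From $(\ell,v',i)$, a non-null action leads to hub $(\ell+1,v')$, or to the goal if $\ell$ ends a track.

Each of the three groups (entry trees, hub trees and outcomes) has at most $S/4$ states. We pad to $S$ states with unreachable ones.

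**Flows.** For a policy that never plays the null action, the expected discount over one layer and over one track are
$$\phi=\frac{\gamma^{d+2}p}{1-\gamma+\gamma p}\ge\gamma^{d+2}\frac D{D+1},\qquad\Gamma=\gamma^{d_0}\phi^D\ge\frac1{2e}>\frac16.$$
The bound on $\Gamma$ uses $d_0+D(d+2)\le2D\log_2S\le H/2$.

Put $F_\ell=\gamma^{d_0}\phi^j/G$, where $j$ is the number of layers before $\ell$ in its track. For an arbitrary policy with occupancy measure $\mu$, let $\mu^+(s)$ be the occupancy of the non-null actions at $s$. Define the normalized flows
$$x_\ell(v)=\frac{\mu^+(\ell,v)}{F_\ell},\qquad y_\ell(v,u)=\frac{\gamma^2p\,\mu(\ell,v,u)}{\phi F_\ell},\qquad o_\ell(v',i)=\frac{\gamma\,\mu^+(\ell,v',i)}{\phi F_\ell}.$$
Write $o_\ell(v')=\sum_io_\ell(v',i)$, and use $|\cdot|$ for total mass. The flow equations give
$$\sum_uy_\ell(v,u)\le x_\ell(v),\qquad o_\ell((\alpha,\beta),i)\le\frac1q\sum_{v}\ \sum_{u:\,u(\alpha)=\beta}y_\ell(v,u)\,\theta_{(\ell,v,u)}(i).\tag{11}$$
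They also give $|x_\ell|\le1$ at the start of a track and $x_{\ell+1}(v)\le o_\ell(v)$ within a track. Any slack in these inequalities comes from the null action.

The reward value is
$$H\Gamma(1-Z/G),\qquad\text{where }Z=\sum_{\ell\text{ ends a track}}(1-|o_\ell|).$$
The total mass is nonincreasing along each track, so
$$\sum_\ell(|y_\ell|-|o_\ell|)\le Z,\qquad1-Z\le|y_\ell|\le1.\tag{12}$$

**Hypotheses.** Fix $u_L\in\mathcal U$. Independently draw the *keys* $u_1,\dots,u_{L-1}$ uniformly from $\mathcal U$, and the key $u_0$ uniformly from the $q$ constant polynomials. Let $C_\ell=\{(\alpha,u_\ell(\alpha)):\alpha\in\mathbb F_q\}$.

Arm $(\ell,v,u)$ is *good* if $v\in C_{\ell-1}$ and $u=u_\ell$, and *bad* otherwise. Independently for each arm, draw $X_e$ from $\nu_{\rm g}^{\otimes n}$ or $\nu_{\rm b}^{\otimes n}$ accordingly. Call the instance *typical* if:

- $\bar X_e\in[1/2,1+5/M]$ for every arm;
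- $X_e$ has at most $4n/M$ nonzero entries for every bad arm.

By (10), Hoeffding's inequality and a union bound over at most $SA$ arms, the instance is typical with probability at least $0.99$.

**Budgets.** We impose
$$\sum_{v'}o_\ell(v',i)\le\frac1n\qquad\text{for all }\ell,i,\tag{13}$$
$$x_{\ell+1}(\alpha,\beta)+\sum_{\beta'\ne\beta}o_\ell(\alpha,\beta')\le\frac1q\qquad\text{for all }\alpha,\beta\text{ and all }\ell<L\text{ ending a track},\tag{14}$$
$$\sum_{v'\notin C_L}o_L(v')\le\frac18.\tag{15}$$
There are at most $Ln+Gq^2+1\le K$ of these constraints, and we pad with duplicates. They are linear in $\mu$, with coefficients in $[0,6G]$ that vanish on the null action. Dividing by $6G$ gives costs in $[0,1]$ and $\zeta\ge1/(6Gn)\ge1/\min\{K,S\}$. The rewards, costs and budgets are the same under all hypotheses.

**Implications of soundness: the first key.**

**Lemma 10.** *In a typical instance, every feasible $\varepsilon$-optimal policy has $x_1(C_0)\ge3/4$.*

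*Proof.* We first exhibit a policy with small $Z$. In a track that starts at layer $\ell$, go to a uniformly random hub in $C_{\ell-1}$. In every layer $\ell$, play the arm $e$ with label $u_\ell$ until it exits. At an outcome with index $i$, continue with probability $\min\{1,1/(n\theta_e(i))\}$.

The continuation rule enforces (13). Constraints (14) and (15) hold because $o_\ell$ is supported on $C_\ell$ and is at most $1/q$ at each point. All arms played are good, so $n\theta_e(i)\ge1/(1+5\omega/M)$ for all $i$. Each layer thus loses at most a fraction $5\omega/M$ of its flow, and $Z\le5L\omega/M$.

Consequently, every feasible $\varepsilon$-optimal policy satisfies
$$Z\le\frac{5L\omega}M+\frac{G\varepsilon}{H\Gamma}\le\frac\omega{100}.\tag{16}$$
Fix such a policy. Let $B_\ell=\sum_{v\notin C_{\ell-1}}y_\ell(v,u_\ell)$ be its flow through the bad arms of layer $\ell$ that have label $u_\ell$. Let $I\subseteq[n]$ be the union of the supports of $X_e$ over these arms. Then $\iota=|I|/n\le4q^2/M=1/(100L)$.

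Every arm has $\theta_e(I)\ge(1-\omega)\iota/(1+\omega)\ge(1-2\omega)\iota$. For the arms counted in $B_\ell$, this lower bound increases by $\omega\bar X_e/(1-\omega+\omega\bar X_e)\ge\omega/2$. By (12), the flow that reaches indices in $I$ is therefore at least
$$\iota(1-Z-2\omega)+\omega B_\ell/2.$$
By (13), at most $\iota$ of it continues. Hence $|y_\ell|-|o_\ell|\ge\omega B_\ell/2-(Z+2\omega)/(100L)$. Summing over $\ell$ and using (12) and (16),
$$\sum_\ell B_\ell\le\frac2\omega\Big(Z+\frac{Z+2\omega}{100}\Big)\le0.07.$$

An arm with label $u\ne u_\ell$ sends at most a fraction $h/q$ of its flow to $C_\ell$. Thus (11) gives
$$o_\ell(C_\ell)\le x_\ell(C_{\ell-1})+B_\ell+h/q.$$
Within a track, $x_{\ell+1}(C_\ell)\le o_\ell(C_\ell)$. Between tracks, summing (14) over $C_\ell$ gives
$$x_{\ell+1}(C_\ell)\le o_\ell(C_\ell)+1-|o_\ell|.$$
Finally, (15) gives $7/8\le o_L(C_L)+1-|o_L|$. Chaining these inequalities,
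$$\frac78\le x_1(C_0)+\sum_\ell B_\ell+\frac{Lh}q+Z\le x_1(C_0)+0.09.\qquad∎$$

**Implications of soundness: the number of samples.** Fix an $R$-round $(\varepsilon,1/2)$-sound algorithm with sample complexity $Q$. Independently of the keys and independently across arms, give each arm the following:

- a *coin tape*, which lists for each query whether it exits and the value of $\alpha$;
- a good vector $X$, and an *index tape* of independent samples from $\theta_X$;
- a bad vector, with its own index tape.

The instance uses the good or the bad version of each arm, as the keys dictate. The $j$-th exit of an arm reads the $j$-th entry of its index tape.

By Lemma 9, (10) and $J=10h$, we can couple the two versions so that their first $N_0$ index entries differ with probability at most $1/(100SA)$. With probability at least $0.99$, these entries agree for all arms.

Now define a *shadow run* of the algorithm, with the same random seed. In round $j$, arms in layers $\ell>L-j$ use their true index tapes, and all other arms use their bad tapes. The good arms in layer $\ell$ are determined by $u_{\ell-1}$ and $u_\ell$. Hence the shadow transcript after $j$ rounds is a function of the seed, the tapes and $u_{L-j},\dots,u_L$.

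Let $\mathcal H_j$ be the set of arms whose $(N_0+1)$-th exit occurs in round $j$ of the shadow run. This set is determined by the seed, the coin tapes and the transcript after $j-1$ rounds. It is therefore independent of $u_1,\dots,u_{L-j}$.

Let $\mathcal E$ be the event that, for some $j$, the set $\mathcal H_j$ contains a good arm in a layer $\ell\le L-j$. Such an arm must have the label $u_\ell$, which is uniform over $W$ values. The sets $\mathcal H_j$ are disjoint, and the expected total number of exits is at most $pQ$. Hence
$$\Pr(\mathcal E)\le\frac1W\sum_j\mathbb E|\mathcal H_j|\le\frac{pQ}{W(N_0+1)}.$$

Suppose that the couplings hold and $\mathcal E$ does not occur. An answer in round $j$ of the shadow run could differ from the true one only if it reads beyond entry $N_0$ of a good arm in a layer $\ell\le L-j$. That arm would lie in $\mathcal H_{j'}$ for some $j'\le j$, which implies $\mathcal E$. So the shadow run coincides with the real run.

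Since $L\ge R+1$, the shadow output is independent of $u_0$. The entry trees are deterministic, so $x_1$ depends only on the policy and not on the instance. Each hub lies in $C_0$ with probability $1/q$. By Markov's inequality, the shadow output has $x_1(C_0)\ge3/4$ with probability at most $4/(3q)\le0.01$.

**Wrapping up.** By Lemma 10, the success probability of the real run, averaged over the hypotheses, is at most $0.03+pQ/(W(N_0+1))$. Soundness forces $Q\ge0.47\,W(N_0+1)/p$. We substitute
$$W\ge\frac{SA}{32Lq^2},\qquad N_0+1\ge\frac n{4\omega^2M^4J^4},\qquad n\ge\frac{\min\{K,S\}}{8Lq^2},$$
together with $\omega=1200G\varepsilon/H$, $p=D/H$ and $G^2D\le L^2$. For an absolute constant $c>0$, this gives
$$Q\ge\frac c{(LqMJ)^4}\cdot\frac{SAH^3\min\{K,S\}}{\varepsilon^2}.$$
Since $LqMJ=O(\kappa^6)$ and $\kappa\ge\log_23>1$, the theorem follows for a large enough $C_0$. ∎
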